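# THE PRICE OF AN UNKNOWN INPUT DISTRIBUTION IN NONPARAMETRIC SYSTEM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

A memoryless system is identified from $n$ independent observations, and the square quality index of the result is compared with that of the best model in a given class. The models are bounded by 1 and the output by 2; otherwise the system is arbitrary. Let $K_n$ and $U_n$ be the minimax excess of the index when the input distribution is known and unknown, respectively, both in the worst case over all input distributions. We prove that $U_{3072n}\le 15K_n^{3/4}$ for every class, and that the power $3/4$ cannot be improved. There is a convex class for which an orthogonal series estimate built from the input distribution attains the rate $n^{-1/3}$, while the best rate without it is $n^{-1/4}$. For every rate $n^{-a}$, $0<a\le1$, we find the largest possible loss in the exponent. It is positive exactly when $a<1/2$.

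## 1. Introduction

Greblicki [9] identified a memoryless system by an orthogonal series, taking the input density as known and the conditional output law as unknown. He ended by remarking that the density need not be known. As far as convergence of the quality index is concerned this is so, see Stone [22]. We ask what is lost in accuracy. No rate can be guaranteed relative to the optimal model, even for a known input density, see Györfi et al. [10, Chapter 3]. We therefore compare a procedure with the best member of an arbitrary class of models.

Knowledge of the input can help for particular families of distributions, see Dudley et al. [6], Darnstädt et al. [4], Golovnev et al. [7], Göpfert et al. [8]. It also helps in estimating functionals, see Robins and Ritov [19], Holzmann and Meister [11]. When the worst case over all input distributions is taken on both sides, earlier results point the other way. The classical lower bounds of pattern recognition hold for a known input, see Ben-David et al. [3]. In noise-free learning with a bounded loss, knowing the input saves at most a logarithmic factor of observations, see Asilis et al. [2].

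For the square index the closest work is that of Rakhlin, Sridharan and Tsybakov [18]. For classes with empirical entropy of order $\epsilon^{-p}$ they obtained, without knowing the input, the rates $n^{-2/(2+p)}$ for $p<2$ and $n^{-1/p}$ for $p>2$. They also showed that for $p>2$ the problem can be harder than estimating a regression which belongs to the class.

We show that, for the square index and bounded outputs, knowledge of the input distribution can change the worst-case rate by a power of $n$, and we find the exact extent of the change. Theorems 1 and 2 bound the loss for every class of bounded models. Theorem 3 analyses a series estimate of Greblicki's type, and Theorem 4 uses it to show that the bounds are attained. We know of no earlier separation of this kind.

## 2. Statement of the problem

The input $X$ takes values in a Borel set $\mathfrak X\subset\mathbb R^k$ and has an arbitrary distribution $P$. A system is a conditional law $Q$ of the output $Y$ given $X$. Throughout the paper
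$$|Y|\le2,$$
and nothing else is assumed about $Q$. The quality index of a model $\Phi$ is
$$R(\Phi)=E(Y-\Phi(X))^2 .$$

Let $\mathcal F$ be a nonempty class of Borel models with $|\Phi|\le1$. To avoid questions of measurability, we assume that each of them is a pointwise limit of a sequence from a fixed countable subclass. That subclass has the same infimum of $R$, so in Section 3 we take $\mathcal F$ to be countable.

A procedure turns independent observations $(X_1,Y_1),\dots,(X_n,Y_n)$ into a model $\hat\Phi_n$, which need not belong to $\mathcal F$. Its regret is
$$r(\hat\Phi_n;P,Q)=ER(\hat\Phi_n)-\inf_{\Phi\in\mathcal F}R(\Phi).$$
We compare
$$K_n=\sup_P\,\inf_{\hat\Phi_n}\,\sup_Q\, r(\hat\Phi_n;P,Q),\qquad U_n=\inf_{\hat\Phi_n}\,\sup_{P}\,\sup_Q\, r(\hat\Phi_n;P,Q).$$
In $K_n$ the procedure may depend on $P$, and in $U_n$ it may not. Clearly $0\le K_n\le U_n\le9$.

The answer for polynomial rates is given by the function
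$$b(a)=\begin{cases}a/(1+a),&0<a\le1/3,\\ a/(2-2a),&1/3\le a\le1/2,\\ a,&1/2\le a\le1.\end{cases}$$
The letters $c,C$ denote positive constants depending at most on $a$ and on the constant $L$ of Theorem 2.

## 3. Identification procedures

Given points $x_1,\dots,x_M$, not necessarily distinct, we identify a model with the vector of its values there, and put
$$\langle v,w\rangle=M^{-1}\sum_{i=1}^M v_iw_i,\qquad \|v\|^2=\langle v,v\rangle .$$
Let $\varepsilon$ be uniform on $\{-1,1\}^M$. The quantity
$$W_M=\sup_{x_1,\dots,x_M}\ \sup_{\Phi^*\in\mathcal F}\ E\sup_{\Phi\in\mathcal F}\Big\{\langle\varepsilon,\Phi-\Phi^*\rangle-\tfrac1{48}\|\Phi-\Phi^*\|^2\Big\}\tag1$$
is an offset complexity in the sense of Liang et al. [14].

We begin with a procedure that does not use $P$. It is a form of $Q$-aggregation, see Lecué and Rigollet [13]. Enumerate the distributions $\rho$ on $\mathcal F$ with finitely many rational weights, and let $\Phi_\rho=\int\Phi\,d\rho$. Fix $\omega>0$. Given $M$ observations, take $x_i=X_i$ and $\mathbf Y=(Y_1,\dots,Y_M)$. As a model we choose $\Phi_\rho$ for the first $\rho$ such that
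$$\|\mathbf Y-\Phi_\rho\|^2+\tfrac12\int\|\Phi-\Phi^*\|^2\rho(d\Phi)\le\|\mathbf Y-\Phi^*\|^2+\omega\quad\text{for all }\Phi^*\in\mathcal F.\tag2$$

**Lemma 1.** Such a $\rho$ exists, and the regret is at most $14W_M+\omega$. Hence $U_M\le14W_M$.

*Proof.* Minimize
$$J(\rho)=\tfrac12\|\mathbf Y-\Phi_\rho\|^2+\tfrac12\int\|\mathbf Y-\Phi\|^2d\rho=\|\mathbf Y-\Phi_\rho\|^2+\tfrac12\int\|\Phi-\Phi_\rho\|^2d\rho$$
over all distributions on the compact closure of $\mathcal F$ in $\mathbb R^M$. On the segment from a minimizer $\rho$ to the point mass at $\Phi^*$, $J$ is quadratic with leading coefficient $\frac12\|\Phi_\rho-\Phi^*\|^2$ and nonnegative initial slope. Thus
$$J(\rho)+\tfrac12\|\Phi_\rho-\Phi^*\|^2\le\|\mathbf Y-\Phi^*\|^2,$$
which is (2) with $\omega=0$. Approximating the first two moments of $\rho$ gives a rational solution of (2).

Fix $\Phi^*\in\mathcal F$ and put
$$l_\rho=(y-\Phi_\rho(x))^2-(y-\Phi^*(x))^2,\qquad w_\rho=\int(\Phi(x)-\Phi^*(x))^2\rho(d\Phi).$$
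Write $\mathbb P$ and $\mathbb P_M$ for the true and the empirical mean. By (2), the index of the chosen model exceeds $R(\Phi^*)$ by at most $\omega$ plus
$$\sup_\rho\big\{(\mathbb P-\mathbb P_M)l_\rho-\tfrac12\mathbb P_Mw_\rho\big\}=\sup_\rho\big\{(\mathbb P-\mathbb P_M)(l_\rho+\tfrac14w_\rho)-\tfrac14(\mathbb P+\mathbb P_M)w_\rho\big\}.$$
By symmetrization with an independent sample, the expectation of this is at most
$$2E\sup_\rho\big\{\langle\varepsilon,l_\rho\rangle-\tfrac18\mathbb P_Mw_\rho\big\}+2E\sup_\rho\big\{\tfrac14\langle\varepsilon,w_\rho\rangle-\tfrac18\mathbb P_Mw_\rho\big\}.$$

We use the contraction inequality, see Meir and Zhang [16]. If the functions $\psi_i$ are $\Lambda$-Lipschitz, then for any bounded functions $v_i,d$ of a parameter $t$,
$$E\sup_t\Big\{\sum_i\varepsilon_i\psi_i(v_i(t))+d(t)\Big\}\le E\sup_t\Big\{\Lambda\sum_i\varepsilon_iv_i(t)+d(t)\Big\}.$$
The function $l_\rho$ is 6-Lipschitz in $\Phi_\rho-\Phi^*$. After contraction the first supremum is of a function linear in $\rho$, so the first term is at most $12W_M$. The second supremum is of a linear function already, and $v^2/4$ is 1-Lipschitz on $[-2,2]$, so the second term is at most $2W_M$. ∎

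We shall bound $W_M$ by means of $K_n$, using the following experiment. Fix $x_1,\dots,x_M$, and let $m\in[-2,2]^M$ be a function of $\varepsilon$. Given $\varepsilon$, draw independent pairs $(i,Y)$, where $i$ is uniform on $\{1,\dots,M\}$ and $Y=\pm2$ has conditional mean $m_i$. Let $D_s$ consist of the first $s$ pairs.

The pairs $(x_i,Y)$ are observations of a system whose input distribution does not depend on $\varepsilon$. For this system $R(\Phi)$ equals $\|\Phi-m\|^2$ plus a term not depending on $\Phi$. Averaging the regret over $\varepsilon$, and noting that $E(m|D_s)$ is the best estimate of $m$, we get
$$K_s\ge E\|m-E(m|D_s)\|^2-E\inf_{\Phi\in\mathcal F}\|\Phi-m\|^2.\tag3$$

The Kullback–Leibler divergence of the law on $\{\pm2\}$ with mean $m_i$ from that with mean $\theta_i$ is at most the $\chi^2$ divergence $(m_i-\theta_i)^2/(4-\theta_i^2)$. Mutual information $I$ is at most the mean divergence from any reference law. Hence, for $s'>s\ge0$ and any function $\theta$ of $D_s$ with values in $[-1,1]^M$,
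$$I(\varepsilon;D_{s'})-I(\varepsilon;D_s)\le\tfrac13(s'-s)\,E\|m-\theta\|^2.\tag4$$

The next lemma is a case of Marton's coupling [15].

**Lemma 2.** For any finite-valued random variable $D$,
$$E\|E(\varepsilon|D)\|^2\le2I(\varepsilon;D)/M.\tag5$$
Moreover, there is a vector $\varepsilon'$, uniform on $\{-1,1\}^M$ and independent of $D$, such that
$$E\|\varepsilon-E(\varepsilon'|\varepsilon,D)\|^2\le4I(\varepsilon;D)/M.\tag6$$

*Proof.* Let $v_i=E(\varepsilon_i|\varepsilon_1,\dots,\varepsilon_{i-1},D)$. The chain rule and Pinsker's inequality give $\sum_i Ev_i^2\le2I(\varepsilon;D)$, and (5) follows by Jensen's inequality.

Given $(\varepsilon,D)$, choose the $\varepsilon_i'$ independently. If $\varepsilon_iv_i>0$, let $\varepsilon_i'=-\varepsilon_i$ with probability $|v_i|/(1+|v_i|)$. In all other cases let $\varepsilon_i'=\varepsilon_i$. Conditionally on $D$ and on the earlier coordinates of both vectors, $\varepsilon'_i$ is a fair sign. So $\varepsilon'$ is uniform and independent of $D$. Finally,
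$$E\big(\varepsilon_i-E(\varepsilon_i'|\varepsilon,D)\big)^2=E\frac{2v_i^2}{1+|v_i|}\le2Ev_i^2.\qquad∎$$

**Lemma 3.** For all $x_1,\dots,x_M$, $\theta\in[-1,1]^M$, $0<\delta\le1$ and $s\ge1$,
$$E\sup_{\Phi\in\mathcal F}\big\{2\delta\langle\varepsilon,\Phi-\theta\rangle-\|\Phi-\theta\|^2\big\}\le K_s+\frac{2s\delta^4}{3M}.\tag7$$

*Proof.* Take $m=\theta+\delta\varepsilon$. By (4), $I(\varepsilon;D_s)\le s\delta^2/3$. By (5),
$$E\|m-E(m|D_s)\|^2=\delta^2\big(1-E\|E(\varepsilon|D_s)\|^2\big)\ge\delta^2-\frac{2s\delta^4}{3M}.$$
Also, $\inf_\Phi\|\Phi-m\|^2$ equals $\delta^2$ minus the supremum in (7). Now apply (3). ∎

We can now compare the two problems.

**Theorem 1.** Under the assumptions of Section 2, for every class $\mathcal F$ and every $n$,
$$U_{3072\,n}\le15\,K_n^{3/4}.$$

*Proof.* Let $M\ge3072n$. Fix the points and $\Phi^*$ in (1). For each $\varepsilon$ choose $\Phi_\varepsilon\in\mathcal F$ attaining the inner supremum to within $\omega$. Put
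$$h=\Phi_\varepsilon-\Phi^*,\qquad\sigma^2=E\|h\|^2 .$$
Run the experiment with $m=\Phi_\varepsilon$. The last term of (3) vanishes, so (3) and (4) give
$$E\|\Phi_\varepsilon-E(\Phi_\varepsilon|D_s)\|^2\le K_s\quad(s\ge1),\qquad I(\varepsilon;D_n)\le n\sigma^2/3.\tag8$$

Let $\theta=E(\Phi_\varepsilon|D_n)$, and take $\varepsilon'$ from Lemma 2 with $D=D_n$. Since $\varepsilon'$ is centered and independent of $\theta$,
$$E\langle\varepsilon,h\rangle=E\langle\varepsilon-E(\varepsilon'|\varepsilon,D_n),h\rangle+E\langle\varepsilon',\Phi_\varepsilon-\theta\rangle .$$
By (6), (8) and the Schwarz inequality, the first term is at most
$$(4n/3M)^{1/2}\sigma^2\le\sigma^2/48 .$$
For the second, apply Lemma 3 to $\varepsilon'$, conditionally on $D_n$:
$$2\delta E\langle\varepsilon',\Phi_\varepsilon-\theta\rangle\le E\|\Phi_\varepsilon-\theta\|^2+K_s+\frac{2s\delta^4}{3M}.$$
Using (8) and letting $\omega\to0$, we obtain
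$$W_M\le\frac{K_n+K_s}{2\delta}+\frac{s\delta^3}{3M}\qquad(M\ge3072n,\ s\ge1,\ 0<\delta\le1).\tag9$$

If $0<K_n\le1$, take $M=3072n$, $s=n$ and $\delta=K_n^{1/4}$. Lemma 1 gives $U_M\le14(1+1/9216)K_n^{3/4}$. If $K_n=0$, let $\delta\to0$. If $K_n>1$, use $U_M\le9$. ∎

More can be said when $K_n$ is controlled at all sample sizes.

**Theorem 2.** Under the assumptions of Section 2, suppose that $K_n\le Ln^{-a}$ for all $n$, where $0<a\le1$. Then
$$U_n\le Cn^{-b(a)}\quad\text{if }a\ne1/2,\qquad U_n\le Cn^{-1/2}\log(n+1)\quad\text{if }a=1/2.$$

*Proof.* By Lemma 1 it suffices to bound $W_M$ for $M\ge3072$. Let $n=\lfloor M/3072\rfloor$. For $a\le1/3$, use (9) with $\delta=1$ and $s=\lceil M^{1/(1+a)}\rceil$.

For $a>1/3$ the exponents are those of [18] with $p=2/a-2$. We derive them from $K_n$ by chaining mutual information, as in Asadi et al. [1]. Keep the notation of the last proof, and put
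$$n_j=2^jn,\qquad\theta_j=E(\Phi_\varepsilon|D_{n_j}),\qquad I_j=I(\varepsilon;D_{n_j}),\qquad a'=\min(a,3/4).$$
By (4) and (8),
$$I_j\le\frac{n\sigma^2}3+\frac13\sum_{i<j}n_iK_{n_i}\le\frac{n\sigma^2}3+Cn^{1-a}2^{j(1-a')}.$$
Decompose
$$h=(\theta_0-\Phi^*)+\sum_{j=1}^J(\theta_j-\theta_{j-1})+(\Phi_\varepsilon-\theta_J).$$
We have $E\|\theta_0-\Phi^*\|^2\le\sigma^2$ and $E\|\theta_j-\theta_{j-1}\|^2\le K_{n_{j-1}}$. In the inner product with each of these terms, $\varepsilon$ may be replaced by its conditional mean given the corresponding data. So (5) and (8) yield
$$E\langle\varepsilon,\theta_0-\Phi^*\rangle\le(2n/3M)^{1/2}\sigma^2\le\sigma^2/67,$$
$$E\langle\varepsilon,\theta_j-\theta_{j-1}\rangle\le C\big(\sigma+n^{-a/2}2^{j(1-a')/2}\big)n^{-a/2}2^{-ja/2},$$
$$E\langle\varepsilon,\Phi_\varepsilon-\theta_J\rangle\le Cn^{-a/2}2^{-Ja/2}.$$
Add these bounds and subtract $\sigma^2/48$. The terms containing $\sigma$ total at most $Cn^{-a}$, whatever $\sigma$ is. Therefore
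$$W_M\le Cn^{-a}\sum_{j=0}^J2^{j(1-a-a')/2}+Cn^{-a/2}2^{-Ja/2}.$$
For $a>1/2$, let $J\to\infty$. For $a\le1/2$, take $2^J$ of the order $n^{a/(1-a)}$. ∎

We now turn to a known input distribution. Let $\varphi_1,\dots,\varphi_N$ be orthonormal in $L_2(P)$, let $\tau_i>0$, and put
$$\hat\Phi_n(x)=\sum_{i=1}^N\frac{\tau_i}{1+\tau_i}\,\hat a_{in}\varphi_i(x),\qquad\hat a_{in}=n^{-1}\sum_{j=1}^nY_j\varphi_i(X_j).\tag{10}$$
If $P$ has a density $f$, this is the second estimate of [9] for the functions $\varphi_if^{1/2}$, with the coefficients shrunk as in Pinsker [17].

Fix finitely many disjoint Borel sets, called cells. Let $V$ be the space of functions that are constant on each cell and vanish outside the cells. We write $g(z)$ for the value of $g\in V$ on the cell $z$.

**Theorem 3.** Let $\mathcal G\subset V$ be finite and $\beta>0$. Suppose that
$$\max_z g(z)^4\le\beta\quad\text{for all }g\in\mathcal G,\qquad\sum_zg(z)^2\tilde g(z)^2\le\beta\quad\text{for all distinct }g,\tilde g\in\mathcal G.\tag{11}$$
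Then for every $P$ and $n$ one can choose $\varphi_i\in V$ and $\tau_i$ so that the estimate (10) satisfies
$$ER(\hat\Phi_n)-R(\Phi)\le20(\beta/n)^{1/3}$$
for every system with $|Y|\le2$ and every $\Phi=\sum_{g\in\mathcal G} c_gg$ with $\sum|c_g|\le1$.

*Proof.* Discard the cells of probability zero, and give $V$ the inner product $(\cdot,\cdot)$ of $L_2(P)$. Let $T$ be a positive definite operator on $V$, with orthonormal eigenfunctions $\varphi_i$ and eigenvalues $\tau_i$. The estimate $\hat a_{in}$ has mean $a_i=EY\varphi_i(X)$ and variance at most $4/n$. Writing $\Phi_i=(\Phi,\varphi_i)$, we get
$$ER(\hat\Phi_n)-R(\Phi)\le\sum_i\Big[\frac{a_i^2}{(1+\tau_i)^2}-(a_i-\Phi_i)^2+\frac{4\tau_i^2}n\Big].$$
The maximum over $a_i$ of the first two terms in the bracket is $\Phi_i^2/((1+\tau_i)^2-1)$, which is at most $\Phi_i^2/(2\tau_i)$. By convexity in $\Phi$,
$$ER(\hat\Phi_n)-R(\Phi)\le\max_\nu F(T,\nu),\qquad F(T,\nu)=\frac12\sum_g\nu_g(g,T^{-1}g)+\frac4n\operatorname{tr}T^2,$$
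where $\nu$ runs over the distributions on $\mathcal G$. The function $F$ is convex in $T$ and affine in $\nu$, and $\nu$ ranges over a compact simplex. By the minimax theorem [21], it suffices to bound $\inf_TF(T,\nu)$ for each fixed $\nu$.

Put $d(z)=\sum_g\nu_gg(z)^2$. Say that $g$ owns the cell $z$ if $\nu_gg(z)^2>d(z)/2$. A cell has at most one owner. Let $A_g$ be the union of the cells owned by $g$, and write $g=g'+g''$ with $g'=g1_{A_g}$.

The functions $g'$ have disjoint supports. Normalize those that are nonzero, obtaining $\psi_g$, and put $e_g=\nu_g(g',g')$. By (11), $e_g\le\beta^{1/2}\nu_gP(A_g)$. Hölder's inequality gives
$$S':=\sum_ge_g^{2/3}\le\beta^{1/3}\Big(\sum_gP(A_g)\Big)^{2/3}\Big(\sum_g\nu_g^2\Big)^{1/3}\le\beta^{1/3}.$$

The functions $g''$ are expanded in the normalized indicators $\psi_z$ of the cells. Put $d''(z)=\sum_g\nu_gg''(z)^2$ and
$$e_z=\sum_g\nu_g(g'',\psi_z)^2=P(z)d''(z).$$
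We count pairs, as in the proof of Johnson's bound [12]. Keeping only those $g$ that do not own $z$, we find
$$\sum_{g\ne\tilde g}\nu_g\nu_{\tilde g}\,g(z)^2\tilde g(z)^2=\sum_g\nu_gg(z)^2\big(d(z)-\nu_gg(z)^2\big)\ge\tfrac12d''(z)^2 .$$
Summing over $z$ and using (11), we get $\sum_zd''(z)^2\le2\beta$. By Hölder's inequality again,
$$S'':=\sum_ze_z^{2/3}\le(2\beta)^{1/3}.$$

Now define
$$T'=\sum_g(ne_g)^{1/3}\psi_g\otimes\psi_g,\qquad T''=\sum_z(ne_z)^{1/3}\psi_z\otimes\psi_z,\qquad T=T'+T''+\omega\,\mathrm{Id}.$$
We have $(g,T^{-1}g)=\max_v\{2(g,v)-(v,Tv)\}$. This is at most the sum of the corresponding suprema for $(g',T')$ and $(g'',T'')$. Hence
$$\sum_g\nu_g(g,T^{-1}g)\le n^{-1/3}(S'+S'').$$
Also $\operatorname{tr}(T'+T'')^2\le2n^{2/3}(S'+S'')$. Letting $\omega\to0$,
$$\inf_TF(T,\nu)\le8.5\,(1+2^{1/3})(\beta/n)^{1/3}.$$
The constant is smaller than 20, which completes the proof. ∎

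## 4. Examples

We construct classes for which the bounds of Theorems 1 and 2 are attained. They rest on the property of polynomials used in Shamir's secret sharing [20].

Let $H\ge1$ be an integer and $0<\gamma\le1/2$. Choose a power of two $q\ge2H/\gamma$, and let $\mathbb F$ be the field with $q$ elements. Let $\mathcal W\subset\mathbb F$ contain one element of each pair $\{w,w+1\}$.

A *block* with parameters $(H,\gamma)$ is a family of disjoint subintervals of $[0,1]$ of positive length, its cells, indexed by $(t,w)\in\mathbb F\times\mathcal W$. For each polynomial $u$ over $\mathbb F$ of degree less than $H$, define $\eta_u$ on the cells by
$$\eta_u(t,w)=\begin{cases}1,&u(t)=w,\\-1,&u(t)=w+1,\\0,&\text{otherwise},\end{cases}$$
and let $\eta_u=0$ outside the block. Then $\eta_{u+1}=-\eta_u$. The *generators* of the block are the functions $\gamma\eta_u$, one being taken from each such pair.

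Suppose that $\tilde u\notin\{u,u+1\}$. Then $\eta_u$ and $\eta_{\tilde u}$ can both be nonzero on a cell $(t,w)$ only if $t$ is a root of the nonzero polynomial $(u-\tilde u)(u-\tilde u-1)$. So the generators satisfy (11) with
$$\beta=2H\gamma^4.\tag{12}$$

**Lemma 4.** If $\mathcal F$ contains all the functions $\gamma\eta_u$ of a block, then
$$U_n\ge\gamma/4\quad\text{for }n<H,\tag{13}$$
$$K_n\ge2\delta\gamma-\gamma^2-\frac{2n\delta^4}{3H}\quad\text{for all }n\text{ and }0<\delta\le1.\tag{14}$$
Inequality (13) remains true if it is known that $|Y|\le1$ and that the input has a density $f\ge1/2$ on $[0,1]$.

*Proof.* Draw $u$ uniformly at random. Given $u$, generate each observation as follows. With probability $1/2$, $X$ is uniform on $[0,1]$ and $Y=0$. Otherwise $t$ is uniform on $\mathbb F$, $X$ is uniform on the unique cell $(t,w)$ on which $\eta_u\ne0$, and $Y=\eta_u(X)$.

Consider a new observation of the second kind. With probability at least $1-n/q\ge1-\gamma/2$, its $t$ differs from those of the learning sequence. The values of $u$ at any $H$ distinct points are independent and uniform. So on this event $Y$ is a fair sign, independent of $X$ and of the learning sequence.

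The index of any procedure, averaged over $u$, is therefore at least $\frac12(1-\gamma/2)$. On the other hand,
$$R(\gamma\eta_u)\le\tfrac12(1-\gamma)^2+\tfrac12\gamma^2.$$
The difference is at least $\frac12(\frac32\gamma-2\gamma^2)\ge\gamma/4$, which proves (13).

For (14), take one point in each of $H$ cells with distinct values of $t$. By interpolation, the $\eta_u$ realize every pattern of signs at these points. Apply Lemma 3 with $M=H$, $\theta=0$ and $s=n$. ∎

**Corollary.** For every $n$ and every $0<\gamma\le1/2$ there is a class with
$$K_n\le400\,\gamma^{4/3},\qquad U_{3072n}\ge\gamma/4 .$$

*Proof.* Take the functions $\gamma\eta_u$ of one block with $H=3072n+1$, and use Theorem 3, (12) and (13). ∎

Thus the power $3/4$ in Theorem 1 cannot be improved at any sample size. The classes in the Corollary depend on $n$. The next theorem gives one class for all $n$.

**Theorem 4.** For every $0<a<1/2$ there is a convex symmetric class $\mathcal F$ of step functions on $[0,1]$, bounded by 1, such that for all $n$
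$$cn^{-a}\le K_n\le Cn^{-a},\qquad cn^{-b(a)}\le U_n\le Cn^{-b(a)}.$$
The lower bound on $U_n$ holds even if it is known that $|Y|\le1$ and that the input has a density $f\ge1/2$. For $a\le1/3$, the rate $n^{-a}$ is attained by a series estimate (10).

*Proof.* Let $p=1/b(a)$. If $a\le1/3$, then $p\ge4$ and $a=1/(p-1)$. If $a>1/3$, then $2<p<4$ and $a=2/(p+2)$.

Place in $[0,1]$ disjoint blocks with parameters
$$H=2,4,8,\dots,\qquad\gamma_H=\tfrac12H^{-1/p}.$$
Let $\mathcal F$ consist of all finite sums $\sum c_gg$ of their generators with $\sum|c_g|\le1$.

Inequality (13), applied to the first block with $H>n$, gives $U_n\ge cn^{-1/p}$.

For $p\ge4$, apply (14) with $\delta=1$ to the first block with $H\gamma_H\ge2n$. This gives $K_n\ge\gamma_H\ge cn^{-a}$. For $p<4$, apply it with $\delta=\gamma_H$ to the first block with $H\ge2n\gamma_H^2$. This gives $K_n\ge\frac23\gamma_H^2\ge cn^{-a}$.

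It remains to bound $K_n$ from above, since the upper bound on $U_n$ then follows from Theorem 2. Put
$$(H',H'')=\big(2,\ 2n^{p/(p-1)}\big)\ \text{ if }p\ge4,\qquad(H',H'')=\big(n^{p/(p+2)},\ 2n^p\big)\ \text{ if }p<4 .$$
Divide the blocks into three groups: $H<H'$, $H'\le H\le H''$ and $H>H''$. A model $\Phi\in\mathcal F$ splits accordingly as $\Phi^{(1)}+\Phi^{(2)}+\Phi^{(3)}$. The functional $R(\Phi)-R(0)$ is additive over functions with disjoint supports. So we may treat each group separately, with an estimate that vanishes outside it.

On the third group we use the estimate 0. Then
$$R(0)-R(\Phi^{(3)})\le4\sup|\Phi^{(3)}|\le2(H'')^{-1/p}\le Cn^{-a}.$$

On the second group we use Theorem 3. Generators of different blocks have disjoint supports. By (12) we may take $\beta=(H'')^{1-4/p}$ for $p\ge4$, and $\beta=(H')^{1-4/p}$ for $p<4$. In both cases $(\beta/n)^{1/3}\le Cn^{-a}$.

The first group is empty for $p\ge4$. For $p<4$, let $\hat\Phi$ minimize
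$$\int\Phi^2dP-\frac2n\sum_jY_j\Phi(X_j)$$
over the symmetric convex hull of the generators of this group. Put
$$\Delta(\Phi)=n^{-1}\sum_jY_j\Phi(X_j)-EY\Phi(X).$$
Then $R(\hat\Phi)-R(\Phi^{(1)})\le2\Delta(\hat\Phi)-2\Delta(\Phi^{(1)})$, and $E\Delta(\Phi^{(1)})=0$. Hence
$$ER(\hat\Phi)-R(\Phi^{(1)})\le2\sum_{H<H'}\gamma_H\,E\max_u|\Delta(\eta_u)|,\tag{15}$$
the maximum being taken within the block $H$.

Within a block, $\eta_u$ is the difference of the indicators of $\{\eta_u=1\}$ and $\{\eta_{u+1}=1\}$. These sets form a class of Vapnik–Chervonenkis dimension at most $H$, because $H$ cells of such a set determine the polynomial. For any class of sets of dimension at most $H$ and any points $x_j$, chaining gives
$$E\sup_A\Big|\sum_{j\le n}\varepsilon_j1_A(x_j)\Big|\le C(Hn)^{1/2},$$
see Devroye and Lugosi [5, Chapters 3 and 4]. By symmetrization and contraction, since $|Y|\le2$, we get $E\max_u|\Delta(\eta_u)|\le C(H/n)^{1/2}$.

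As $p>2$, the resulting bounds in (15) grow geometrically with the block. Their sum is at most
$$C(H')^{1/2-1/p}n^{-1/2}=Cn^{-a}.$$
Adding the contributions of the three groups gives $K_n\le Cn^{-a}$. ∎

For $a=1/3$ this is a single class with $K_n$ of order $n^{-1/3}$ and $U_n$ of order $n^{-1/4}$.

## 5. Final remarks

Theorems 2 and 4 settle the effect of the input distribution on polynomial rates. A rate $n^{-a}$ with $1/2<a\le1$ can always be kept when the distribution is unknown. For $a=1/2$ at most a logarithm is lost; we do not know whether it can be removed. For $a<1/2$ the exponent can fall to $b(a)$ and no further. The ratio $a/b(a)$ is largest, and equal to $4/3$, at $a=1/3$.

The loss cannot be repaired by a proportional number of extra inputs. A procedure with $n$ observations and $n'$ further inputs without outputs has worst-case regret at least $U_{n+n'}$. For the classes of Theorem 4 with $a\le1/3$, it therefore needs $n'$ of order at least $n^{1+a}$ to reach the rate $n^{-a}$.

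The proofs of Theorems 1 and 2 work, with other constants, when the bound 2 on the output is replaced by any number greater than 1. They do not cover an output bound equal to that of the models, nor the unbounded outputs allowed in [9]. They also use discrete input distributions, so these must be admitted in the definition of $K_n$. The separation in Theorem 4 needs only inputs with densities bounded away from zero, as in the first two theorems of [9].
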